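# Robust Tracking Control from Nominal Data: A Sharp $T^{-1/3}$ Optimality Gap for Periodic References and Energy-Bounded Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the design of robust tracking controllers for discrete-time nonlinear systems from a one-parameter Bellman equation that involves only nominal transitions. Tanzanakis and Lygeros gave a sufficient condition for such a design, based on a smooth Q-function, a Hessian test and a truncated Taylor expansion. With an exact penalty in place of theirs, we bound the time-averaged tracking cost on any bounded state space without these three ingredients. We then prove a converse for periodic references and energy-bounded uncertainty, under a condition that holds whenever the uncertainty bound is bounded away from zero. Over $T$ steps with discount factor $\gamma$, no memoryless feedback improves on the design by more than $O(1-\gamma+T^{-1})$, and no causal controller by more than $O(1-\gamma+T^{-1/3})$. The constants do not depend on the dimension. A scalar system with Lipschitz dynamics and a Lipschitz, non-quadratic cost shows that the exponent $1/3$ is optimal. Finally, for a smoothed equation with finitely many inputs, we give a $\lambda$-Policy Iteration with linear policy evaluation that converges monotonically for every $\lambda\in[0,1]$.

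## I. Introduction

A classical way to control an uncertain system is to solve an optimal control problem for its nominal model, with a cost that pays in advance for the uncertainty [2]. The approach suits reinforcement learning, because only nominal transitions have to be sampled. Tanzanakis and Lygeros [1] developed it for nonlinear tracking and applied it to automated insulin delivery. They add to the stage cost a multiple $\rho^2$ of the squared uncertainty bound and a squared gradient of the optimal Q-function.

Their robustness result [1, Theorem 1] assumes that the resulting equation has a twice continuously differentiable solution that passes a Hessian test. Its proof discards Taylor terms beyond second order. For $\gamma<1$ it gives no numerical bound on the error, and it has no converse. Their convergence result for $\lambda$-Policy Iteration ($\lambda$-PI) [1, Theorem 2] assumes that the gradient norms of the iterates decrease pointwise.

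Related guarantees fall into three groups.

1) Lyapunov analyses of discounted optimal control [3] now give exponential stability under cost controllability and sufficiently small proportional model mismatch [4]. A continuous-time criterion for smooth value functions appears in [5]. These are sufficient conditions.

2) Games that charge the disturbance for its energy are the basis of $H_\infty$ and power-gain control [6], [7]. The S-procedure shows that such a charge can replace an energy constraint without loss over an infinite horizon, under linearity or stability hypotheses [8], [9].

3) For games with finitely many states, long-run results of this type follow from approachability [10], [11] and from multi-dimensional mean-payoff games [12].

To our knowledge, the loss incurred by one fixed multiplier over a finite horizon, for a general nonlinear system and relative to all causal controllers, has not been determined.

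On the algorithmic side, $\lambda$-PI [15] interpolates between value iteration and policy iteration. In games, policy iteration with one linear solve per step can cycle. Recent remedies use residual tests or lookahead [16], [17].

The contributions are as follows.

1) We replace the gradient penalty of [1] by the exact penalty from [6] and obtain a bound with no smoothness, controllability or Hessian hypothesis. For periodic references and energy-bounded uncertainty, under a Slater-type condition, we prove converses with gaps $T^{-1}$ and $T^{-1/3}$ (Theorem 1).

2) We prove that the exponent $1/3$ cannot be improved for general Lipschitz costs, even for one fixed scalar system (Theorem 2).

3) For a smoothed equation with finitely many inputs, we give a $\lambda$-PI with linear evaluation that needs neither a gradient condition nor a safeguard (Theorem 3). It yields a guarantee from finitely many nominal samples (Corollary 2).

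The guarantee in the first item is a standard dissipation argument. The main new results are the two converse rates and the matching example. The proof of the $T^{-1/3}$ bound uses the block-wise multiplier updates of [10], [11], [13]. The same exponent occurs in online learning with switching costs [14].

Section II states the problem, and Section III gives the design and its optimality gap. Sections IV and V treat the algorithm and its implementation. Section VI concludes, and the proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the supremum norm. We write $t_+=\max\{t,0\}$ and $\operatorname{sat}(t)=\max\{-1,\min\{t,1\}\}$.

## II. Problem Definition

Consider the system and the reference generator

$$x_{k+1}=f(x_k,u_k)+d_k,\qquad r_{k+1}=h(r_k), \tag{1}$$

with $f:\mathcal X\times\mathcal U\to\mathcal X$ and $h:\mathcal R\to\mathcal R$. As in [1], trajectories remain in $\mathcal X$. The stage cost $l(x,r,u)$ and the uncertainty bound $\Delta(x)$ are known.

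**Assumption 1.** There are $L,D>0$ such that $\mathcal X\subset\mathbb R^n$ has diameter at most $D$, $0\le\Delta\le D$ and $0\le l\le L$. The set $\mathcal U$ is compact, and $f$ and $l$ are continuous in $u$.

This includes the quadratic cost $(x-r)^\top S(x-r)+u^\top Ru$ of [1]. It also includes the indicator of $\|x-r\|>\varepsilon$, whose average is the fraction of time out of range.

A trajectory of length $T$ is *admissible* if

$$\sum_{k<T}\|d_k\|^2\le\sum_{k<T}\Delta^2(x_k). \tag{2}$$

The uncertainties $d_k=d(x_k)$ with $\|d(x)\|\le\Delta(x)$ considered in [1] satisfy (2). Condition (2) also allows time-varying disturbances with occasional large values.

A *causal controller* $\pi$ chooses $u_k$ as a function of the history up to $(x_k,r_k)$. It may know $f$, $h$ and $T$. It is *memoryless* if $u_k=\mu_k(x_k,r_k)$. For a fixed initial condition $(x_0,r_0)$, let

$$J_T(\pi)=\sup\ \frac1T\sum_{k<T}l(x_k,r_k,u_k),$$

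where the supremum is over admissible closed-loop trajectories. We seek a time-invariant feedback for which $J_T$ is nearly minimal.

## III. A Robust Tracking Scheme and Its Optimality Gap

Fix $\gamma\in(0,1)$. For a multiplier $\tau\ge0$, which corresponds to $\rho^2$ in [1], put

$$c_\tau(x,r,a,y)=l(x,r,a)+\tau\Delta^2(x)-\tau\|y-f(x,a)\|^2 .$$

The design equation is

$$Q_\tau(x,r,a)=\sup_{y\in\mathcal X}\big[c_\tau(x,r,a,y)+\gamma V_\tau(y,h(r))\big],\qquad V_\tau(x,r)=\inf_{a\in\mathcal U}Q_\tau(x,r,a). \tag{3}$$

The dynamics enter only through the nominal successors $x'=f(x,a)$ and $r'=h(r)$. Define

$$m_\tau(r)=\inf_xV_\tau(x,r),\qquad \alpha_\tau(r)=m_\tau(r)-\gamma m_\tau(h(r)),\qquad B_\tau=L+2\tau D^2 .$$

If the reference has period $P$, the mean of $\alpha_\tau$ over a period is

$$\bar\alpha(\tau)=\frac{1-\gamma}{P}\sum_{k<P}m_\tau(r_k).$$

A constant set-point has $P=1$.

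**Theorem 1.** *Let Assumption 1 hold.*

*1) For every $\tau\ge0$, equation (3) has a unique bounded solution, and a policy $\mu_\tau(x,r)\in\arg\min_aQ_\tau(x,r,a)$ exists. For every reference and every $T\ge1$, all trajectories under $\mu_\tau$ satisfy*

$$\sum_{k<T}l(x_k,r_k,u_k)\le\sum_{k<T}\alpha_\tau(r_k)+\tau\sum_{k<T}\big(\|d_k\|^2-\Delta^2(x_k)\big)+B_\tau\big(1+(1-\gamma)T\big). \tag{4}$$

*2) Let the reference have period $P$. Fix $\bar\tau>0$, let $\tau^\star$ minimize $\bar\alpha$ on $[0,\bar\tau]$, and write $\alpha^\star=\bar\alpha(\tau^\star)$ and $B=B_{\bar\tau}$. Suppose that*

$$l(x,r_k,u)+\bar\tau\Delta^2(x)\ge\alpha^\star\quad\text{for all }x,u,k. \tag{5}$$

*This holds for every $\gamma$ if $\Delta\ge\delta>0$ and $\bar\tau=L/\delta^2$. Then, for every $T\ge1$,*

$$J_T(\mu_{\tau^\star})\le\alpha^\star+B(1-\gamma)+PB\,T^{-1}, \tag{6}$$

$$J_T(\mu)\ge\alpha^\star-7PB\,T^{-1}\quad\text{for every memoryless }\mu, \tag{7}$$

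$$J_T(\pi)\ge\alpha^\star-7PB\,T^{-1/3}\quad\text{for every causal }\pi. \tag{8}$$

*Proof.* See Appendix A.

Condition (5) can be dropped if an arbitrarily small slack is allowed. Let $J_T^\delta$ denote $J_T$ with $\Delta^2+\delta^2$ in place of $\Delta^2$ in (2).

**Corollary 1.** *Let Assumption 1 hold and let the reference be periodic. For any number $J$, the following are equivalent.*

*a) Some $\tau\ge0$ and $\gamma\in(0,1)$ satisfy $\bar\alpha(\tau)+B_\tau(1-\gamma)<J$.*

*b) Some $\delta>0$ satisfies $\liminf_{T\to\infty}\inf_\pi J_T^\delta(\pi)<J$, where $\pi$ ranges over causal controllers.*

*Proof.* See Appendix A.

A controller with memory can monitor how much of the budget (2) has been spent. The next result shows that this can be worth as much as (8) allows.

**Theorem 2.** *There are absolute constants $c,C,T_0>0$ with the following property. Consider scalar systems with $\mathcal X=[-5,5]$, $\mathcal U=[1,2]$, $\Delta\equiv1$, $x_0=5$, a constant reference, $0\le l\le37$, and $C$-Lipschitz $f$ and $l$. Put*

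$$G_T=\inf_{\mu\ \mathrm{memoryless}}J_T(\mu)-\inf_{\pi\ \mathrm{causal}}J_T(\pi).$$

*1) For each $T\ge T_0$, one such system has $G_T\ge c\,T^{-1/3}$.*

*2) A single such system has $G_T\ge c\,T^{-1/3}(\ln T)^{-4/3}$ for all $T\ge T_0$.*

*Proof.* See Appendix B.

*Remark 1:* The penalty of [1] is an upper estimate of the one in (3). Let $\tilde Q\ge0$ be a bounded solution of the equation of [1], written with $\tilde V=\min_a\tilde Q$ as

$$\tilde Q=l+\rho^2\Delta^2+\gamma\tilde V(x',r')+\tfrac\gamma4\|\nabla_x\tilde V(x',r')\|^2 .$$

Suppose that $\mathcal X$ is convex, that $\tilde V$ is $C^2$ in $x$, and that the Hessian test $\rho^2\ge\gamma+\frac\gamma2\|\nabla_{xx}\tilde V\|$ holds everywhere. Taylor's theorem and completion of the square give

$$\gamma\tilde V(y,r')-\rho^2\|y-x'\|^2\le\gamma\tilde V(x',r')+\tfrac\gamma4\|\nabla_x\tilde V(x',r')\|^2 .$$

Thus $\tilde Q$ is a supersolution of (3), and $Q_{\rho^2}\le\tilde Q$.

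Suppose these hypotheses hold with $\gamma=1$, with $\mathcal X$ compact and the data continuous. The solutions of (3) then increase with $\gamma$, stay below $\tilde Q$, and are equicontinuous in $(x,a)$. Their limit solves (3) with $\gamma=1$. By telescoping, its greedy policy has total cost at most $\tilde V(x_0,r_0)$ whenever $\|d_k\|\le\Delta(x_k)$. For the quadratic cost, the tracking error therefore tends to zero from every initial state.

*Remark 2:* The error need not vanish as $\gamma\to1$, even under the hypotheses of [1, Theorem 1]. Take $\mathcal X=\mathcal U=[-1,1]$, $f(x,u)=u$, $h(r)=r$, $S=R=1$, $\Delta(x)=|x|/2$ and $\rho=2$. The equation of [1] has a solution with $\tilde V=(x-r)^2+x^2+\kappa r^2$ for some $\kappa>0$, and the Hessian test reads $4\ge3\gamma$. The resulting policy is $u=3\gamma r/(1+6\gamma)$, so the nominal error is at least $4|r|/7$ for all $\gamma$ and $k\ge1$. This is why Theorem 1 compares the cost with the best achievable one.

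*Remark 3:* Condition (5) also accommodates $\Delta(0)=0$, as assumed in [1]. Let the reference be constant, let $\mathcal X\ni0$ be compact, and let $l$ and $\Delta$ be continuous, with $\Delta$ vanishing only at $0$. Then $\min(l+\bar\tau\Delta^2)$ increases to $\min_ul(0,r,u)$ as $\bar\tau\to\infty$. Hence (5) holds for large $\bar\tau$ as soon as some $\bar\alpha(\tau)$ is below that limit.

## IV. A $\lambda$-PI Algorithm with Linear Policy Evaluation

The supremum in (3) makes policy evaluation nonlinear. To retain the linear evaluation step of [1], we smooth the supremum as in discounted risk-sensitive control [18].

In this section $\mathcal U$ is finite and all data are Borel measurable. Fix $\tau\ge0$, $\beta>0$ and a finite nonzero measure $\nu$ on $\mathcal X$. Define

$$(\mathcal TQ)(x,r,a)=\frac1\beta\ln\int\exp\Big(\beta\big[c_\tau(x,r,a,y)+\gamma\min_uQ(y,h(r),u)\big]\Big)\,\nu(dy).$$

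This operator is monotone and satisfies $\mathcal T(Q+b)=\mathcal TQ+\gamma b$ for constants $b$. It is therefore a $\gamma$-contraction on bounded Borel functions. Let $Q^\star$ be its fixed point.

In the variable $W=e^{\beta Q}$ the operator is concave. This permits the monotone Newton argument that underlies ordinary policy iteration [19]. See [20] for related uses of concavity.

**Algorithm 1**

1. **Initialization:** Choose a bounded Borel $Q^0$ with $\mathcal TQ^0\le Q^0$. Any sufficiently large constant will do. Set $W^0=e^{\beta Q^0}$ and $i=0$.
2. **Policy Improvement:** Set $\mu^i(x,r)=\arg\min_aW^i(x,r,a)$, breaking ties in a fixed order.
3. **Policy Evaluation:** Choose $\lambda_i\in[0,1]$ and write $W_y$ for $W(y,h(r),\mu^i(y,h(r)))$. Solve for $W^{i+1}$ the linear equation
$$W^{i+1}(x,r,a)=\int e^{\beta c_\tau(x,r,a,y)}(W^i_y)^\gamma\Big[1-\lambda_i\gamma+\lambda_i\gamma\frac{W^{i+1}_y}{W^i_y}\Big]\nu(dy). \tag{9}$$
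4. **Update:** Set $Q^{i+1}=\beta^{-1}\ln W^{i+1}$, increase $i$, and return to Step 2.

**Theorem 3.** *Under Assumption 1 and the conventions of this section, the following hold for every sequence $\lambda_i\in[0,1]$. Write $E_i=\|Q^i-Q^\star\|_\infty$.*

*1) Equation (9) has a unique bounded solution, which is positive and bounded away from zero. Moreover,*

$$Q^\star\le Q^{i+1}\le\mathcal TQ^i\le Q^i,\qquad E_i\le\gamma^iE_0 .$$

*2) If $\mu^i$ is greedy for $Q^\star$, then*

$$E_{i+1}\le\frac{\gamma(1-\lambda_i)}{1-\lambda_i\gamma}E_i+\frac\beta2E_i^2 .$$

*When $\mathcal X$ and $\mathcal R$ are finite, this applies for all large $i$.*

*Proof.* See Appendix C.

*Remark 4:* The choice $\lambda_i=0$ is value iteration, and $\lambda_i=1$ gives quadratic convergence in the situation of part 2. Theorem 3 concerns (9). It makes no claim about the gradient-penalty iteration of [1].

## V. Implementation from Finite Nominal Data

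Let the reference have period $P$. Choose finite sets $\mathcal Y\subset\mathcal X$ and $\mathcal A\subset\mathcal U$ that come within distance $\omega$ of every state and every input, respectively. Put $N=|\mathcal Y|$. Let $\epsilon_\omega$ bound the change of $c_\tau$ when each of $x$, $a$ and $y$ moves by at most $\omega$. For Lipschitz $f$, $l$ and $\Delta$, we have $\epsilon_\omega=O(\omega)$.

The data are the values $f(y,a)$ on $\mathcal Y\times\mathcal A$ and one period of the reference. Theorem 3 uses only the boundedness and measurability of $c_\tau$. We may therefore run Algorithm 1 on $\mathcal Y$, $\mathcal A$ and the reference orbit, with counting measure $\nu$ and

$$Q^0=\frac{L+\tau D^2+\beta^{-1}\ln N}{1-\gamma}.$$

The controller is $\hat\mu^i(x,r)=\mu^i(\hat x,r)$, where $\hat x$ is a point of $\mathcal Y$ nearest to $x$. Its computable cost estimate is

$$\hat\alpha^i=\frac{1-\gamma}P\sum_{k<P}\min_{y,a}Q^i(y,r_k,a).$$

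**Corollary 2.** *Under Assumption 1 and with the construction above, every iterate satisfies*

$$\limsup_{T\to\infty}J_T(\hat\mu^i)\le\hat\alpha^i+(1-\gamma)B_\tau+\epsilon_\omega,\qquad \hat\alpha^i\le\bar\alpha(\tau)+2\epsilon_\omega+\frac{2\ln N}\beta+\gamma^iB_\tau .$$

*Proof.* See Appendix D.

*Remark 5:* Run the algorithm on a grid of step $\zeta$ in $[0,\bar\tau]$, with $\epsilon_\omega$ valid on that interval, and keep the smallest $\hat\alpha^i$. Appendix A shows that $\bar\alpha$ is $D^2$-Lipschitz. Under (5), the long-run cost of the selected policy thus exceeds that of any causal controller by at most

$$(1-\gamma+\gamma^i)B+3\epsilon_\omega+2\beta^{-1}\ln N+D^2\zeta .$$

The number of samples still grows exponentially with the dimension.

## VI. Conclusion

With the exact penalty, the one-parameter design of [1] has a robustness guarantee without smoothness or a Hessian test. For periodic references and under (5), it is optimal against energy-bounded uncertainty up to $O(1-\gamma+T^{-1/3})$, and the exponent is sharp.

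The guarantee concerns time-averaged cost. It applies to pointwise-bounded uncertainty, but we do not claim optimality within that smaller class. Whether quadratic costs with smooth dynamics permit a faster rate than $T^{-1/3}$ is left open.

## Appendix A: Proofs of Theorem 1 and Corollary 1

Write $l_k=l(x_k,r_k,u_k)$, $s_k=\Delta^2(x_k)-\|d_k\|^2$ and $Z_t=\sum_{k<t}s_k$. Then $|s_k|\le D^2$ and

$$c_\tau(x_k,r_k,u_k,x_{k+1})=l_k+\tau s_k .$$

Under any controller, every sequence in $\mathcal X$ starting at $x_0$ is a trajectory, with $d_k$ defined by (1). It is admissible exactly when $Z_T\ge0$.

**Part 1.** The map $V\mapsto\inf_a\sup_y[c_\tau+\gamma V]$ is a $\gamma$-contraction on bounded functions, which gives existence and uniqueness. The function $c_\tau$ is continuous in $a$, uniformly in $y$. Hence $Q_\tau$ is continuous in $a$, and $\mu_\tau$ exists.

For fixed $r$ and $y$, the values of $c_\tau$ lie in an interval of length $B_\tau$. The other term in (3) does not depend on $(x,a)$. Therefore

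$$0\le V_\tau(x,r)-m_\tau(r)\le B_\tau .$$

Put $v_k=V_\tau(x_k,r_k)-m_\tau(r_k)$. Over any $t$ consecutive steps, telescoping gives

$$-B_\tau\le\sum(v_k-\gamma v_{k+1})\le B_\tau\big(1+(1-\gamma)t\big). \tag{10}$$

Under $\mu_\tau$, equation (3) gives $l_k+\tau s_k\le\alpha_\tau(r_k)+v_k-\gamma v_{k+1}$. Summing proves (4).

**Part 2: preliminaries and proof of (6).** Since $|c_\tau-c_{\tau'}|\le D^2|\tau-\tau'|$, the contraction property shows that $\bar\alpha$ is $D^2$-Lipschitz. Thus $\tau^\star$ exists.

Taking $y=f(x,a)$ in (3) shows that $\alpha_\tau\ge0$. Also $(1-\gamma)V_\tau\le L+\tau D^2$. Hence $\bar\alpha\le B$ on $[0,\bar\tau]$, and $\alpha^\star\le\bar\alpha(0)\le L$. The last inequality gives (5) when $\Delta\ge\delta$ and $\bar\tau=L/\delta^2$.

By periodicity and nonnegativity, the sum of $\alpha_\tau(r_k)$ over $t$ consecutive steps differs from $t\bar\alpha(\tau)$ by at most $(P-1)B$. Together with (4) and (2), this proves (6).

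For $0\le\tau<\bar\tau$, define the *$\tau$-rule* for the disturbance as follows. After $u_k$ is chosen, select $x_{k+1}$ within $B/T$ of attaining the supremum in (3). Since $Q_\tau\ge V_\tau$,

$$l_k+\tau s_k\ge\alpha_\tau(r_k)+v_k-\gamma v_{k+1}-B/T .$$

Define the $\bar\tau$-rule to be $d_k=0$. If the $\tau$-rule is used for $t\le T$ consecutive steps, then for all inputs

$$\sum(l_k+\tau s_k)\ge t\alpha^\star-2PB. \tag{11}$$

For $\tau<\bar\tau$ this follows from (10), because $B+B+(P-1)B\le2PB$. For $\tau=\bar\tau$ it follows from (5).

**Proof of (7).** Fix a memoryless $\mu$ and put $\tau_j=\bar\tau(1-j/T)$ for $0\le j\le T$. Let path $j$ be the trajectory of $\mu$ against the $\tau_j$-rule. Path $0$ is admissible. If path $T$ is admissible, then (11) with $\tau=0$ proves (7).

Otherwise, some path $j$ is admissible while path $j+1$ is not. For $0\le t\le T$, take the states $x_0,\dots,x_t$ from path $j$ and the later states from path $j+1$. The case $t=0$ is path $j+1$, and the case $t=T$ is path $j$.

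Passing from $t-1$ to $t$ changes only the state $x_t$. As $\mu$ is memoryless, this changes $s_{t-1}$ by at most $D^2$, changes $s_t$ by at most $2D^2$, and leaves the other terms fixed. Some spliced path therefore has $0\le Z_T\le3D^2$.

Apply (11) to its two unspliced portions. Replacing $\tau_{j+1}$ by $\tau_j$ on the second portion changes the sum by at most $\bar\tau D^2$. The joining step, if there is one, has $l_t+\tau_js_t\ge\alpha^\star-L-\bar\tau D^2$. Hence

$$\sum_{k<T}l_k\ge T\alpha^\star-4PB-L-2\bar\tau D^2-\tau_jZ_T\ge T\alpha^\star-7PB .$$

**Proof of (8).** Fix a causal $\pi$ and put $K=\lceil T^{1/3}\rceil\le2T^{1/3}$. Split the horizon into at most $2T^{2/3}$ blocks of length at most $K$.

Define a function $\Phi$ with $\Phi(0)=0$ through its derivative. The derivative equals $\bar\tau$ up to $KD^2$, decreases linearly to $0$ at $(K+K^2)D^2$, and vanishes afterwards. Thus $\Phi'$ is Lipschitz with constant $\bar\tau/(K^2D^2)$, and

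$$\sup\Phi=\bar\tau D^2(K+K^2/2)\le2BT^{2/3}.$$

In a block starting at time $k$, let the disturbance use the $\tau$-rule with $\tau=\Phi'(Z_k)$. If $Z_k\le KD^2$, then $d=0$ throughout the block and $Z$ does not decrease. Otherwise $Z$ decreases by at most $KD^2$. Hence $Z$ stays nonnegative, and the trajectory is admissible.

Let the block have length $t$, and let $b$ be the increment of $Z$ across it. Since $|b|\le KD^2$,

$$\Phi(Z_k+b)-\Phi(Z_k)\ge\tau b-\bar\tau D^2/2\ge\tau b-B/4 .$$

By (11), the cost of the block plus the increment of $\Phi$ is at least $t\alpha^\star-2PB-B/4$. Summing over the blocks gives

$$\sum_{k<T}l_k\ge T\alpha^\star-2T^{2/3}(2PB+B/4)-2BT^{2/3}\ge T\alpha^\star-7PBT^{2/3}. \qquad\blacksquare$$

**Proof of Corollary 1.** By (4), $\limsup_TJ^\delta_T(\mu_\tau)\le\bar\alpha(\tau)+B_\tau(1-\gamma)+\tau\delta^2$. So a) implies b) for small $\delta$.

Conversely, assume b). Adding $\delta^2$ to $\Delta^2$ adds $\tau\delta^2$ to $\bar\alpha(\tau)$. Apply (8) to this modified problem, with $\bar\tau=L/\delta^2$ and a larger $D$. For every $\gamma$ it gives

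$$\min_{0\le\tau\le\bar\tau}\bar\alpha(\tau)\le\liminf_{T\to\infty}\inf_\pi J^\delta_T(\pi)<J .$$

The middle term and $\bar\tau$ do not depend on $\gamma$. Taking $\gamma$ close to $1$ proves a). $\blacksquare$

## Appendix B: Proof of Theorem 2

Let $\varphi:\mathbb R\to[-1/8,1/8]$ be $1/4$-Lipschitz, and put $\psi(\xi)=\xi-2|1-\xi^2|$. Define

$$f(x,u)=\operatorname{sat}(x)\Big(4-\frac1{2u}\Big),\qquad l(x,u)=35+\psi(|x|-4)+\frac1{4u}-\big(\operatorname{sat}(x)\varphi(u)\big)_+ .$$

On $[-4,1]$ we have $-34\le\psi\le1$. Thus $0\le l\le37$, and both Lipschitz constants are bounded independently of $\varphi$. We call the subtracted term in $l$ the *rebate*.

The input $u$ acts as a price for disturbance energy, and the sign of $x$ determines which prices earn a rebate. The disturbance can deny the rebate at any one price, but changing the sign of $x$ costs energy.

Put $\xi_k=|x_k|-4$ and

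$$q_k=\psi(\xi_{k+1})+\frac1{4u_k},\qquad e_k=q_k+u_ks_k .$$

If $b_k$ is the rebate at time $k$, then

$$\sum_{k<T}l_k=35T+\sum_{k<T}(q_k-b_k)+\psi(\xi_0)-\psi(\xi_T). \tag{12}$$

We use four estimates.

(i) If $|x_k|,|x_{k+1}|\ge1$ and the signs agree, then $|d_k|=|\xi_{k+1}+1/(2u_k)|$. Hence
$$e_k=u_k(1-\xi_{k+1}^2)-2|1-\xi_{k+1}^2|\le0,$$
with equality for $\xi_{k+1}=\pm1$.

(ii) If $|x_k|,|x_{k+1}|\ge1$ and the signs differ, then $|d_k|\ge9/2$, so $e_k\le-18$.

(iii) If $|x_{k+1}|<1$, then $\psi(\xi_{k+1})\le-19$, so $e_k\le-16$.

(iv) In every case, $e_k\le4$.

**Memoryless controllers.** Fix $\tau\in[0,37]$ and choose $\sigma\in\{-1,1\}$ with $\sigma\varphi(\tau)\le0$. Let the disturbance select $x_{k+1}=3\sigma$ if $u_k\le\tau$, and $x_{k+1}=5\sigma$ otherwise.

For $k\ge1$, these choices give $s_k\ge7/16$ and $s_k\le-9/16$, respectively. By (i),

$$q_k+\tau s_k=(\tau-u_k)s_k\ge\tfrac14|\tau-u_k|\ge(\sigma\varphi(u_k))_+=b_k .$$

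By (12), the lower long-run average of $l_k+\tau s_k$ is at least $35$ against every controller.

Apply this to $\mu_\tau$ and use (4), with $L=\bar\tau=37$ and $D=10$. We obtain $\alpha^\star\ge35-B(1-\gamma)$, where $B$ is an absolute constant. Condition (5) holds because $\Delta\equiv1$. Letting $\gamma\to1$ in (7) gives

$$J_T(\mu)\ge35-7B/T\quad\text{for every memoryless }\mu. \tag{13}$$

**A controller with memory.** Suppose that $[1,2]$ contains points $p_j=p_0+j\vartheta$ for $|j|\le K$, with $K\ge1$ and $\vartheta>0$, such that

$$\varphi(p_j)=(-1)^j\vartheta/8. \tag{14}$$

Put $\Lambda_j(Z)=p_jZ+j^2$. Then

$$\tfrac12\big(\Lambda_{j-1}+\Lambda_{j+1}\big)=\Lambda_j+1. \tag{15}$$

The controller stores an index $j$, initially $0$, and computes $Z_k$ from the history. At time $k$ it changes the index only if $|j|<K$, $|x_k|\ge1$ and $\operatorname{sign}x_k\ne(-1)^j$. It then moves to whichever of $j\pm1$ has the smaller value of $\Lambda(Z_k)$. With $j_k$ denoting the resulting index, it applies $u_k=p_{j_k}$.

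By (15), a change of index raises $\Lambda$ by at most $1$. No change follows a step of type (i). Define

$$\Psi_k=\Lambda_{j_k}(Z_k)+6\cdot\mathbf 1\{|x_k|<1\},$$

so that $\Psi_0=0$. By (i)–(iv), the quantity $q_k+\Psi_{k+1}-\Psi_k$ is at most

- $0$ in case (i);
- $-17$ in case (ii);
- $-10$ in case (iii);
- $4+1-6=-1$ in the remaining case $|x_k|<1\le|x_{k+1}|$.

If $|j_k|<K$ and $|x_k|\ge1$, then $b_k=\vartheta/8$. Since $\vartheta/8\le1$ and $b_k\ge0$, every step satisfies

$$q_k-b_k+\Psi_{k+1}-\Psi_k\le-\tfrac\vartheta8\,\mathbf 1\{|j_k|<K\}.$$

On an admissible trajectory, $\Psi_T\ge j_T^2$. Either $|j_k|<K$ for all $k<T$, or the index has stopped at $\pm K$ and $\Psi_T\ge K^2$. Summing and using (12) gives

$$J_T(\pi)\le35+\frac{35}T-\min\Big\{\frac{K^2}T,\frac\vartheta8\Big\}. \tag{16}$$

**Part 1.** Take $K=\lceil T^{1/3}\rceil$, $p_0=3/2$ and $\vartheta=1/(2K)$. Let $\varphi$ interpolate (14) linearly and be constant on each side of $[1,2]$. It is $1/4$-Lipschitz. The minimum in (16) is at least $T^{-1/3}/32$. Comparison with (13) proves the claim for large $T$.

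**Part 2.** Choose disjoint closed intervals $I_i\subset[1,2]$ of length $1/(2i^2)$ for $i\ge1$. On $I_i$, impose (14) with $p_0$ the midpoint, $K=2^i$ and $\vartheta=|I_i|/(2K+2)$. Set $\varphi=0$ at the endpoints and outside these intervals, and interpolate linearly. This defines one $1/4$-Lipschitz function.

For every $i$, the controller that uses $I_i$ makes the minimum in (16) at least

$$\min\Big\{\frac{4^i}T,\ \frac1{64\,i^22^i}\Big\}.$$

Take the largest $i$ with $i^28^i\le T$. Then $i^28^i>T/32$ and $i\le\ln T$. Both terms are therefore at least a constant times $T^{-1/3}(\ln T)^{-4/3}$. Comparison with (13) completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 3

**Part 1.** Suppose that $\mathcal TQ^i\le Q^i$, and write $\lambda=\lambda_i$. In the unknown $w=W^{i+1}/W^i$, equation (9) reads

$$w=\int(1-\lambda\gamma+\lambda\gamma w_y)\,p(dy),\qquad p(dy)=\frac{e^{\beta c_\tau}(W^i_y)^\gamma}{W^i}\,\nu(dy).$$

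The mass of $p$ is $M=e^{\beta(\mathcal TQ^i-Q^i)}$, which is at most $1$ and bounded away from zero. The right-hand side is thus a contraction of modulus at most $\lambda\gamma<1$. It maps $[0,1]$-valued functions to functions between $(1-\lambda\gamma)M$ and $M$.

Its unique bounded fixed point lies in the same range. This proves solvability, positivity and $Q^{i+1}\le\mathcal TQ^i$.

For $0<w\le1$, concavity gives

$$w^\gamma\le1-\gamma+\gamma w\le1-\lambda\gamma+\lambda\gamma w .$$

Consequently,

$$e^{\beta\mathcal TQ^{i+1}}\le\int e^{\beta c_\tau}(W^i_y)^\gamma w_y^\gamma\,\nu(dy)\le W^{i+1}.$$

So $\mathcal TQ^{i+1}\le Q^{i+1}$, and the induction continues. Iterating $\mathcal T$ on this inequality gives $Q^\star\le Q^{i+1}$. Finally, $Q^{i+1}-Q^\star\le\mathcal TQ^i-\mathcal TQ^\star\le\gamma E_i$.

**Part 2.** Put $W^\star=e^{\beta Q^\star}$, $v=W^i/W^\star$ and $z=W^{i+1}/W^\star$, so that $1\le z\le v$. Since $\mu^i$ is greedy for $Q^\star$, the measure $e^{\beta c_\tau}(W^\star_y)^\gamma\nu(dy)/W^\star$ is a probability measure. By (9), $z$ is the average of $F(v_y,z_y)$ under this measure, where

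$$F(v,z)=(1-\lambda\gamma)v^\gamma+\lambda\gamma v^{\gamma-1}z .$$

The function $F$ is nondecreasing in $z$. It is also nondecreasing in $v$ for $v\ge z$, because $1-\lambda\gamma\ge\lambda(1-\gamma)$. The suprema $\bar v=e^{\beta E_i}$ and $\bar z=e^{\beta E_{i+1}}$ therefore satisfy $\bar z\le F(\bar v,\bar z)$.

Put $\kappa=\lambda\gamma/(1-\lambda\gamma)$ and $\chi(t)=\ln(1+\kappa-\kappa e^{-t})$. Solving for $\bar z$ gives

$$\beta E_{i+1}\le\gamma\beta E_i-\chi\big((1-\gamma)\beta E_i\big).$$

We have $\chi(0)=0$, $\chi'(0)=\kappa$ and $\chi''\ge-\kappa(1+\kappa)$ on $[0,\infty)$. The stated bound follows from

$$\gamma-\kappa(1-\gamma)=\frac{\gamma(1-\lambda)}{1-\lambda\gamma},\qquad\kappa(1+\kappa)(1-\gamma)^2\le1 .$$

On finite sets, $\mu^i$ is greedy for $Q^\star$ once $E_i$ is smaller than every positive value of $Q^\star-\min_aQ^\star$. $\blacksquare$

## Appendix D: Proof of Corollary 2

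By (9), $W^{i+1}$ is a combination of the functions $e^{\beta c_\tau(x,r,a,y)}$ with positive coefficients that do not depend on $(x,a)$. Hence, for each $r$, the function $V^i=\min_aQ^i$ has oscillation at most $B_\tau$ on $\mathcal Y$. This also holds for the constant $V^0$.

Since $\nu$ is counting measure, $Q^i\ge\mathcal TQ^i\ge\max_{y\in\mathcal Y}[c_\tau+\gamma V^i]$. Along any trajectory under $\hat\mu^i$, it follows that

$$l_k+\tau s_k\le V^i(\hat x_k,r_k)-\gamma V^i(\hat x_{k+1},r_{k+1})+\epsilon_\omega .$$

The telescoping argument (10) and admissibility now give the first inequality.

For the second, compare the finite problem with (3). Restricting the inputs to $\mathcal A$ raises the minimum by at most $\epsilon_\omega$. Restricting the successors to $\mathcal Y$ and smoothing raises the supremum by at most $\beta^{-1}\ln N$. By monotonicity and contraction,

$$\min_aQ^\star\le V_\tau+\frac{\epsilon_\omega+\beta^{-1}\ln N}{1-\gamma}\quad\text{on }\mathcal Y .$$

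Equation (3) also gives $\min_{y\in\mathcal Y}V_\tau(y,r)\le m_\tau(r)+\epsilon_\omega$.

Finally, $c_\tau\ge-\tau D^2$ implies $Q^\star\ge-\tau D^2/(1-\gamma)$. Theorem 3 then gives

$$(1-\gamma)E_i\le\gamma^i\big(B_\tau+\beta^{-1}\ln N\big).$$

Combining these three estimates and averaging over one period proves the second inequality. $\blacksquare$

## References

[1] A. Tanzanakis and J. Lygeros, "Data-driven robust reinforcement learning control of uncertain nonlinear systems: Towards a fully-automated, insulin-based artificial pancreas," arXiv:2312.04503, 2023.

[2] F. Lin, *Robust Control Design: An Optimal Control Approach*. Wiley, 2007.

[3] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

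[5] Y. Lin, Z. Duan, T. Li, N. Bai, and Z. Sun, "Characterizing robustness in nonlinear optimal control: From stability to optimality," arXiv:2607.07570, 2026.

[6] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[7] P. M. Dower and M. R. James, "Dissipativity and nonlinear systems with finite power gain," *Int. J. Robust Nonlinear Control*, vol. 8, 1998.

[8] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[9] I. R. Petersen, V. A. Ugrinovskii, and A. V. Savkin, *Robust Control Design Using $H^\infty$ Methods*. Springer, 2000.

[10] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[11] N. Shimkin and A. Shwartz, "Guaranteed performance regions in Markovian systems with competing decision makers," *IEEE Trans. Autom. Control*, vol. 38, 1993.

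[12] Y. Velner, K. Chatterjee, L. Doyen, T. A. Henzinger, A. Rabinovich, and J.-F. Raskin, "The complexity of multi-mean-payoff and multi-energy games," *Inf. Comput.*, vol. 241, 2015.

[13] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[14] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," in *Adv. Neural Inf. Process. Syst.*, 2013.

[15] D. P. Bertsekas and S. Ioffe, "Temporal differences-based policy iteration and applications in neuro-dynamic programming," MIT Report LIDS-P-2349, 1996.

[16] K. Badger, J. Huang, and M. Petrik, "Convergence of fast policy iteration in Markov games and robust MDPs," arXiv:2508.06661, 2025.

[17] A. Winnicki and R. Srikant, "A new policy iteration algorithm for reinforcement learning in zero-sum Markov games," arXiv:2303.09716, 2023.

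[18] L. P. Hansen and T. J. Sargent, "Discounted linear exponential quadratic Gaussian control," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[19] M. L. Puterman and S. L. Brumelle, "On the convergence of policy iteration in stationary dynamic programming," *Math. Oper. Res.*, vol. 4, 1979.

[20] G. Ren and J. Stachurski, "Dynamic programming with value convexity," *Automatica*, vol. 130, 2021.
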